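# A sharp comparison theorem for the burn-in of data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Collapsing, Haar PX-DA and other reversible sandwich steps never make a data augmentation (DA) algorithm worse in asymptotic variance or operator norm. We determine how much worse they can make its total variation mixing time. For every DA algorithm on standard Borel spaces, the worst mixing time among its reversible sandwich versions equals, up to universal constants, a variational quantity $\tau$ defined by one step of the latent chain. (For warm starts, the warmness parameter also changes by a universal factor.) Collapsing the latent variable to finitely many values already gives this worst case. So does Haar PX-DA for a measurable action of the two-element group, if the latent distribution has no atoms. Non-reversible or time-varying steps can cost a further factor of order $\log\tau$, and no more. We deduce that all reversible sandwich versions of a geometrically ergodic DA algorithm are uniformly ergodic if and only if the latent chain satisfies Doeblin's condition in one step. We also exhibit a hierarchical model with Laplace errors whose Gibbs sampler is uniformly ergodic while its Haar PX-DA version under a translation group is not.

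**MSC 2020 subject classifications:** Primary 60J22; secondary 60J05, 62F15.

**Keywords and phrases:** Collapsing, Haar PX-DA, mixing time, sandwich algorithm, uniform ergodicity.

## 1. Introduction

Let $\pi$ be a distribution that is hard to sample, and let $(X,Y)$ be a random pair in which $X$ has law $\pi$. Write $\mu$ for the law of the latent variable $Y$. An iteration of the data augmentation (DA) algorithm (Tanner and Wong, 1987) draws $Y$ given $X$, and then $X$ given $Y$. A sandwich algorithm moves the latent variable between these draws, using a Markov transition function (Mtf) $Q$ that preserves $\mu$. We denote the two Markov operators by $K$ and $K_Q$. If $Q$ redraws $Y$ conditionally on a statistic $w(Y)$, then $K_Q$ is a collapsed sampler (Liu et al., 1994). If that statistic is the orbit of $Y$ under a group, then $K_Q$ is the Haar PX-DA algorithm (Liu and Wu, 1999; Hobert and Marchev, 2008).

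The existing theory suggests that such steps cannot hurt. A reversible $Q$ increases neither the asymptotic variances nor the operator norm (Hobert and Marchev, 2008; Hobert and Román, 2011). Choi and Hobert (2016) (hereafter, C&H) made this into a tool for ranking DA algorithms. If the latent variable of a second algorithm can be simulated from $Y$ without looking at $X$, then the second algorithm is a reversible sandwich version of the first, and so is at least as good in both senses. Under further assumptions, there are similar orderings for individual eigenvalues (Khare and Hobert, 2011) and for mixing in the Frobenius norm (Choi and Wang, 2026).

A user who is told that one sampler converges faster will expect it to need no more burn-in. These results do not say so. They show that both chains mix in $O(\log M/(1-\|K\|))$ iterations from a start whose density with respect to $\pi$ is at most $M$. The DA chain may be far quicker than this. For instance, a minorization condition gives a bound that is free of $M$. We ask which burn-in bounds pass from a DA algorithm to its improvements.

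Related questions have been studied for finite chains. Under monotonicity assumptions, extra updates do not delay mixing (Peres and Winkler, 2013; Fill and Kahn, 2013), but in general they can (Holroyd, 2011). Following Ding and Peres (2013), Hermon and Peres (2018) constructed graphs on which lumping states multiplies the mixing time by a logarithmic factor. Thus the bare possibility of a slowdown is not new. Ganapathy (2007) introduced the robust mixing time, in which an adversary inserts moves that preserve the stationary law, and showed that several standard upper bounds apply to it. Geometric upper bounds on mixing times were given by Goel et al. (2006) and Addario-Berry and Roberts (2018). To our knowledge, no earlier result determines the worst case for every given chain.

Here is an outline of our main result. Let $P$ be the Mtf of the latent chain $Y\to X\to Y$. Call a bounded measurable function $v\ge0$ a *ladder* if $\mu(v>0)\le1/2$ and

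$$\int_{\{v>s\}}(v-Pv)\,d\mu\le\mu(v>s)\qquad\text{for all }s\ge0. \tag{1.1}$$

The pointwise condition $v-Pv\le1$ would say that the chain descends $v$ by at most one unit per step on average. Condition (1.1) requires this only after averaging over each upper level set. We show that the height $\tau$ of the tallest ladder is, up to universal constants, the worst mixing time of a reversible sandwich version of the DA algorithm. The worst case has the same order if we allow only collapsed samplers or, when $\mu$ has no atoms, only Haar PX-DA algorithms for measurable actions of the two-element group. Hence $\tau$ is essentially the smallest burn-in bound that the hypothesis of C&H can deliver.

We then drop reversibility and allow a different step at each iteration. The worst mixing time is $O(\tau\log 2\tau)$, and the logarithm is needed. Finally, we characterize the geometrically ergodic DA algorithms all of whose sandwich versions are uniformly ergodic. The Pólya-Gamma sampler with a proper normal prior has this property. No random-scan Gibbs sampler for a density on $\mathbb R^d$, $d\ge3$, has it.

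Section 2 contains background, the main theorem and a toy example. Section 3 treats arbitrary sandwich steps, and Section 4 concerns uniform ergodicity.

## 2. A comparison theorem for burn-in

### 2.1. Markov chain background

Let $X$ and $Y$ take values in standard Borel spaces $\mathsf X$ and $\mathsf Y$. We do not assume that they have a joint density. An iteration of the sandwich algorithm is written $X_t\to Y_t\to Y_t'\to X_{t+1}$, so that $\mathrm E[g(Y_{t+1})\mid Y_t]=(QPg)(Y_t)$.

The operator $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Its norm on mean-zero functions equals the corresponding norm $\|K\|$ of the DA operator. Throughout, $(Y,Z)$ is an exchangeable pair with law $\mu(dy)P(y,dz)$. For bounded $v$, put $\mathcal E(v)=\langle v,v-Pv\rangle$ and

$$F(v,s)=\int_{\{v>s\}}(v-Pv)\,d\mu=\mathrm E\big[v(Y)-v(Z);\ v(Y)>s\ge v(Z)\big].$$

The second expression follows from exchangeability. It shows that $F(v,\cdot)$ is nonnegative and right-continuous, and that $\int F(v,s)\,ds=\mathcal E(v)$.

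For $2\le M<\infty$, a law is *$M$-warm* if its density with respect to the stationary law is at most $M$. It is *$\infty$-warm* if it is absolutely continuous. Warmness passes from $X_0$ to every $X_t$ and $Y_t$. When $M=\infty$, we read $x\ge c/M$ as $x>0$, and $x\le c/M$ as $x=0$.

Let $t(Q,M)$ be the least $t\ge1$ such that, from every $M$-warm start, the law of $X_t$ is within total variation distance $1/4$ of $\pi$. We call $K_Q$ *uniformly ergodic* if $t(Q,\infty)<\infty$. This is the usual notion, except that a null set of starting points is ignored. Define

$$\tau(M)=1\vee\sup\{m:\ \mu(v\ge m)\ge1/M\text{ for some ladder }v\}.$$

Then $\tau$ is nondecreasing, and every ladder satisfies

$$\mu\big(v>\tau(M)\big)\le1/M. \tag{2.1}$$

Let $\sigma$ be a measurable involution of $\mathsf Y$, and let $f_Y$ be the density of $\mu$ with respect to a measure preserved by $\sigma$. The *two-point Haar step* moves from $y$ to $y$ or $\sigma y$, with probabilities proportional to $f_Y(y)$ and $f_Y(\sigma y)$. This is Hobert and Marchev's construction for the two-element group, except that we do not require $\sigma$ to be continuous.

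Any two atomless probability measures on standard Borel spaces are related by a Borel isomorphism (Kechris, 1995, Theorem 17.41). This yields the following *pairing principle*. Suppose that $\mu$ has no atoms, that $A^+$ and $A^-$ are disjoint, and that $\rho>0$ has the same finite, positive $\mu$-integral over both. Then some involution exchanges $A^+$ with $A^-$ and preserves $\rho\,d\mu$. Its Haar step uses probabilities proportional to $1/\rho(y)$ and $1/\rho(\sigma y)$.

### 2.2. The main result

**Theorem 2.1.** *There is a universal constant $C$ such that the following hold for every joint law of $(X,Y)$ and every $M\in[2,\infty]$.*

*(a) If $Q$ is reversible with respect to $\mu$, then $t(Q,M)\le C\tau(CM)$.*

*(b) For every finite $m\le\tau(M)$, collapsing onto some statistic with finitely many values gives $t(Q,M)\ge m/C$. If $\mu$ has no atoms, then some two-point Haar step also gives $t(Q,M)\ge m/C$.*

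We need three lemmas. Fix $\delta=2^{-15}$. Call a law *spread* if it is the sum of a measure with density at most $1/\delta$ (with respect to the stationary law) and a measure of mass at most $1/8$. This property passes from $X_t$ to $Y_t$. An absolutely continuous law is spread if it gives mass at most $1/8$ to every set of stationary measure at most $\delta$, as one sees by considering the set where its density exceeds $1/\delta$.

The first lemma rests on a weak Poincaré inequality in the sense of Röckner and Wang (2001).

**Lemma 2.1.** *Suppose that the law of $Y_k$ is spread, and that each later iteration uses some $\mu$-invariant sandwich step. Then the law of $X_{k+t}$ is within $1/4$ of $\pi$ for all $t\ge16\,\tau(2^{22})$.*

*Proof.* Put $M=2^{22}$ and $\tau=\tau(M)$, which we may assume finite. Let $\mu(S)\le1/2$ and $0<\lambda<1$. The bounded solution of $u=1_S(1+\lambda Pu)$ is a ladder. If $g$ is bounded and vanishes off $S$, the inequality $2g(y)g(z)\le g(y)^2u(z)/u(y)+g(z)^2u(y)/u(z)$ on $S\times S$, together with (2.1), gives

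$$\|g\|^2-\lambda\langle g,Pg\rangle\ge\int_S\frac{g^2}{u}\,d\mu\ge\frac1\tau\Big(\|g\|^2-\frac{\|g\|_\infty^2}{M}\Big).$$

Let $\lambda\uparrow1$. For $0\le g\le1$, apply the result to the parts of $g$ above and below a median, and add. We obtain $\operatorname{Var}_\mu g\le\tau\mathcal E(g)+1/M$.

Positivity of $P$ gives $\operatorname{Var}_\mu(QPg)\le\operatorname{Var}_\mu g-\mathcal E(g)$ for every invariant $Q$. Therefore, for any set $B$, the function $g(y)=\Pr(Y_{k+r}\in B\mid Y_k=y)$ has variance at most $1/M+e^{-r/\tau}/4$. For $r\ge14\tau$ this is at most $\delta/64$. By Cauchy–Schwarz,

$$|\Pr(Y_{k+r}\in B)-\mu(B)|\le\tfrac18+(\operatorname{Var}_\mu g/\delta)^{1/2}\le\tfrac14.$$

The same bound then holds for $X_{k+r+1}$. □

The second lemma turns a randomized ladder into a true one.

**Lemma 2.2.** *Let $R$ be a Mtf from $\mathsf Y$ to a bounded subset of $[0,\infty)$. Given $(Y,Z)$, draw $U\sim R(Y,\cdot)$ and $V\sim R(Z,\cdot)$ independently, and put $\phi(s)=\Pr(U>s)$. Suppose that $\phi(0)\le1/12$ and*

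$$\mathrm E[U-V;\ U>s\ge V]\le\phi(s)\qquad\text{for all }s\ge0.$$

*Then $\phi(20\tau(M))\le2/M$.*

*Proof.* Let $a(y)$ be the smallest median of $R(y,\cdot)$. Given $(Y,Z)$, the event $\{U\ge a(Y),\,V\le a(Z)\}$ has probability at least $1/4$. Hence $F(a,s)\le4\phi(s)$. The level sets of $a$ may be much smaller than $\phi(s)$, so we enlarge them.

Put $r(y,s)=\mathrm E[(s-a(Z))_+\mid Y=y]$, and let $b(y)$ be the unique solution of $r(y,b(y))=4$. The function $b$ is bounded. Since $r(Y,s)\le2\,\mathrm E[(s-V)_+\mid Y]$, and $U$ and $V$ are independent given $Y$,

$$\mathrm E[r(Y,s);\ U>s]\le2\,\mathrm E[(s-V)_+;\ U>s]\le2\phi(s).$$

Markov's inequality gives $\Pr(U>s,\ b(Y)\le s)\le\phi(s)/2$. Thus $\mu(b>s)\ge\phi(s)/2$.

Let $w=\max(a,b)$. Splitting according to whether $w(Y)=a(Y)$, we find

$$F(w,s)\le F(a,s)+\mathrm E[(b(Y)-a(Z))_+;\ b(Y)>s]\le4\phi(s)+4\mu(b>s)\le12\,\mu(w>s).$$

Next, $\mu(a>0)\le2\phi(0)$. If $b(y)>8$, then $P(y,\{a>0\})>1/2$, so $\mu(b>8)\le4\phi(0)$. It follows that $\mu(w>8)\le1/2$, and that $(w-8)_+/12$ is a ladder. By (2.1),

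$$\phi(8+12\tau(M))\le2\mu\big(w>8+12\tau(M)\big)\le2/M.$$

Since $\tau(M)\ge1$, the lemma follows. □

The third lemma merges the levels of a ladder until (1.1) becomes an equality, with little loss of height.

**Lemma 2.3.** *Let $v$ be a ladder and $n$ a positive integer with $\mu(v\ge n)\ge1/M$. There is a function $w\ge0$ with finitely many values and $\mu(w>0)\le1/2$, whose maximum $H$ satisfies $H\ge n/2$ and $\mu(w=H)\ge1/M$. Moreover, either $Pw=w$ almost everywhere, or*

$$\int_{\{w=x\}}(w-Pw-1)\,d\mu=0\qquad\text{for every }x>0. \tag{2.2}$$

*Proof.* For $1\le k\le n$, put $B_k=\{v\ge k\}$ and $\beta_k=\mu(B_k)$. Let $G$ be the symmetric matrix with entries $G_{kl}=\langle1_{B_k},(I-P)1_{B_l}\rangle$. For $k\le l$, we have $G_{kl}=\Pr(Y\in B_l,\,Z\notin B_k)\ge0$. If some $G_{kk}$ vanishes, take $w=n1_{B_k}$. Otherwise, $d^TGd$ is coercive on the nonnegative orthant.

Let $\mathbf 1$ be the vector of ones. Letting $s\uparrow k$ in (1.1) gives

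$$(G\mathbf 1)_k\le\mathrm E[v(Y)-v(Z)+1;\ v(Y)\ge k>v(Z)]\le2\beta_k.$$

Let $e$ minimize $\frac12e^TGe-\mathbf 1^Te$ over $e\ge0$. Then $Ge\ge\mathbf 1$, with equality on $J=\{k:e_k>0\}$. Let $d$ minimize $\frac12d^TGd-\beta^Td$ over vectors $d\ge0$ supported on $J$. Then $(Gd)_k\ge\beta_k$ for $k\in J$, with equality when $d_k>0$. Consequently,

$$\mathbf 1^Td=e^TGd\ge e^T\beta\ge\tfrac12e^TG\mathbf 1\ge n/2.$$

Take $w=\sum_kd_k1_{B_k}$, which attains its maximum $\mathbf 1^Td$ on $B_n$. For $s\ge0$, each nonempty set $\{w>s\}$ is a $B_k$ with $d_k>0$, and for such a set $\int_{B_k}(w-Pw-1)\,d\mu=(Gd)_k-\beta_k=0$. Taking differences gives (2.2). □

*Proof of Theorem 2.1.* (a) We pass from exit times to mixing through a maximal inequality, as Basu et al. (2017) do for finite chains; see also Oliveira (2012) and Peres and Sousi (2015).

Put $L=K_Q^2$. In stationarity, $(K_Q^tg)(X_t)$ is a reverse martingale whose conditional mean given $X_0$ is $(L^tg)(X_0)$. Doob's inequality therefore gives $\|\sup_t|L^tg|\|\le2\|g\|$ in $L^2(\pi)$ (Rota, 1962). So if $\pi(B)\le\delta$, the set $S=\{\sup_tL^t1_B>1/24\}$ has $\pi(S)\le1/12$.

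Let $N$ be the first time that the chain with Mtf $L$ is outside $S$. The function $u(x)=\mathrm E_x\min(N,n)$ vanishes off $S$ and satisfies $u-Lu\le1$. Consider a stationary path $X_0,Y_0,Y_0',X_1,Y_1,Y_1',X_2$. The pair $(Y_0',Y_1)$ has the law of $(Y,Z)$. Given this pair, $X_0$ and $X_2$ are independent and, because $Q$ is reversible, are generated from $Y_0'$ and $Y_1$ by the same kernel. With $U=u(X_0)$ and $V=u(X_2)$,

$$\mathrm E[U-V;\ U>s\ge V]=\int_{\{u>s\}}(u-Lu)\,d\pi\le\pi(u>s).$$

Put $\tau=\tau(48M)$. Applying Lemma 2.2 and letting $n\to\infty$ gives $\pi\{x:\mathrm E_xN>20\tau\}\le1/(24M)$. By the strong Markov property at $N$, every $M$-warm start satisfies

$$\Pr(X_{2t}\in B)\le\frac1{24}+\Pr(N>t)\le\frac1{24}+\frac1{24}+\frac{20\tau}{t}.$$

Thus $X_{2t}$ is spread once $t\ge480\tau$, and Lemma 2.1 proves (a).

(b) Since $t(Q,M)\ge1$, we may assume that $m$ is large. Choose an integer $n\in[m/2,m)$ and a ladder with $\mu(v\ge n)\ge1/M$. Let $w$ and $H$ be as in Lemma 2.3. We claim that there is a step $Q$ of each required type that never changes the value of $w$ and satisfies

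$$QPw\ge w-1\quad\text{almost everywhere}. \tag{2.3}$$

This is automatic on $\{w=0\}$. For collapsing onto $w$, it follows directly from Lemma 2.3. For the Haar step, take $\sigma$ to be the identity if $Pw=w$. Otherwise put $D=w-Pw-1$. On each set $\{w=x\}$ with $x>0$ where $D$ is not almost everywhere zero, (2.2) lets us apply the pairing principle to $\{D>0\}$ and $\{D<0\}$, with $\rho=|D|$. Let $\sigma$ fix all other points. Then $QD=0$ almost everywhere on $\{w>0\}$, which gives (2.3).

Start the chain from the law of $X$ given $w(Y)=H$, which is $M$-warm. Since $Q$ preserves $\mu_H=\mu(\cdot\mid w=H)$,

$$\mathrm E\,w(Y_t)=\int(QP)^{t+1}w\,d\mu_H\ge H-t-1.$$

Hence $\Pr(w(Y_t)>0)\ge1-(t+1)/H$, whereas $\mu(w>0)\le1/2$. The distance of $X_t$ from stationarity is at least that of $Y_t$. It follows that $t(Q,M)\ge H/4-1\ge m/16-1$. □

**Remark 2.1.** Suppose that a second DA algorithm satisfies the hypothesis of C&H, and let $\tilde\tau$ be its ladder height. Each of its collapsed versions is a reversible sandwich version of the first algorithm. Theorem 2.1 therefore gives $\tilde\tau(M)\le C^2\tau(CM)$. So $\tau$ respects their ordering up to constants, although the mixing time does not. We have not tried to make $C$ small.

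**Remark 2.2.** Every reversible chain $P$ on a finite set with $P(y,y)\ge1/2$ is a latent chain. Indeed, given $Y=y$, let $X$ be the unordered pair $\{y,z\}$ with probability $2P(y,z)$ for $z\ne y$, and $\{y\}$ otherwise. Theorem 2.1 thus determines, up to constants, the slowest lumping of any such chain.

### 2.3. A toy example

The harmful steps in Theorem 2.1 are built to order, but ordinary steps can also do harm. Consider a three-level location model with Laplace errors, a flat prior on the top-level mean $Y_2$, and one observation, equal to zero, centered at the bottom-level effect $Y_1$. With rates $5$, $4$ and $3$, the posterior density is

$$f(x,y_1,y_2)\propto\exp\{-5|y_1|-4|x-y_1|-3|y_2-x|\}.$$

The Gibbs sampler that alternates between $X$ and $Y=(Y_1,Y_2)$ is a DA algorithm. Let $g\in\mathbb R$ act by $(y_1,y_2)\mapsto(y_1+g,y_2-g)$. The corresponding Haar PX-DA algorithm is the sampler collapsed onto $W=Y_1+Y_2$. By Propositions 3.1 and 4.1 of C&H, it is at least as good as the Gibbs sampler in efficiency and in norm.

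**Proposition 2.1.** *The Gibbs sampler is uniformly ergodic. The Haar PX-DA chain is not: there is a constant $c$ such that, started at $x$, it needs at least $\log_2|x|-c$ iterations to come within $1/4$ of $\pi$.*

*Proof.* We use the idea, familiar from Papaspiliopoulos and Roberts (2008), that a large sum is attributed to its heaviest-tailed term. Let $U$ be Laplace with rate $\rho$. Let $V$ be a function of an independent random vector, with $\mathrm Ee^{\rho|V|}<\infty$. Conditioning on $U+V=z$ multiplies the density of that vector by $e^{-\rho|z-V|}/\mathrm Ee^{-\rho|z-V|}$. For every $z$, this factor lies between

$$e^{-\rho|V|}/\mathrm Ee^{\rho|V|}\quad\text{and}\quad e^{\rho|V|}/\mathrm Ee^{-\rho|V|}. \tag{2.4}$$

Write $Y_1=\epsilon_1$, $X=\epsilon_1+\epsilon_2$ and $Y_2=X+\epsilon_3$, where the $\epsilon_i$ are independent Laplace variables with rates $5,4,3$. Apply the lower bound in (2.4) to $\epsilon_1$ given $\epsilon_1+\epsilon_2$, and to $\epsilon_2$ given $\epsilon_2+\epsilon_3$. The Gibbs transition density then satisfies, for some $c_1>0$,

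$$k(x'\mid x)\ge c_1\int e^{-9|y|-7|x'-y|}\,dy .$$

This is a minorization on the whole space.

In a Haar PX-DA iteration from $x$, we first obtain $W=x+\epsilon_1+\epsilon_3$, with the errors drawn given $X=x$. We then draw new errors given $2\epsilon_1'+\epsilon_2'+\epsilon_3'=W$, and obtain $X'=W/2+(\epsilon_2'-\epsilon_3')/2$. The variable $2\epsilon_1'$ has rate $5/2<3$. So the upper bound in (2.4) shows that $\epsilon_1$, $\epsilon_2'$ and $\epsilon_3'$ have uniformly bounded conditional first absolute moments, while $\epsilon_3$ is independent of $X$. Hence $\mathrm E_x|X'-x/2|\le c_2$ for all $x$, and $\mathrm E_x|X_t-2^{-t}x|\le2c_2$. By Markov's inequality, $X_t$ can be within $1/4$ of $\pi$ only if $2^{-t}|x|$ is below a fixed constant. □

## 3. Extending the comparison to arbitrary sandwich steps

Several Haar steps applied in succession usually form a non-reversible move, and the move may also change with the iteration. Let $t^*(M)$ be the least $t\ge1$ such that $X_t$ is within $1/4$ of $\pi$ for every $M$-warm start and every fixed sequence $Q_0,Q_1,\dots$ of $\mu$-invariant steps. For finite spaces, $t^*(\infty)$ is essentially Ganapathy's (2007) robust mixing time of $P$.

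**Theorem 3.1.** *There is a universal constant $C$ such that, for every joint law of $(X,Y)$ and every $M\in[2,\infty]$,*

$$\tau(M)/C\le t^*(M)\le C\,\tau(CM)\log\big(2\tau(CM)\big).$$

The lower bound follows from Theorem 2.1(b). For the upper bound, suppose that $T>2^{12}$ and that, for some sequence of steps and some $M$-warm start,

$$\Pr(Y_T\in B)>1/8\quad\text{for a set }B\text{ with }\mu(B)\le\delta. \tag{3.1}$$

We will show that $\tau(2^{40}M)\ge cT/\log T$ for a universal $c>0$. Thus $Y_T$ must be spread once $T$ is a large multiple of $\tau(2^{40}M)\log(2\tau(2^{40}M))$, and Lemma 2.1 completes the proof.

### 3.1. Exit times from moving sets

Assume (3.1), and let $S_k=\{y:\Pr(Y_T\in B\mid Y_k=y)>1/16\}$. Then $\mu(S_k)\le16\delta$. By conditioning at the first exit, the probability that $Y_k\in S_k$ for all $k<T$ is at least $1/16$. Define

$$u_T=0,\qquad u_k=1_{S_k}(1+Q_kPu_{k+1})\quad(0\le k<T).$$

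Thus $u_k$ is the expected time, counted from $k$ and stopped at $T$, until the chain leaves the moving sets. We have $0\le u_k\le T$ and $\mathrm E\,u_k(Y_k)\ge(T-k)/16$.

Below, $k$ ranges over $0,\dots,T-1$. Put $a=\max_ku_k$ and $\Psi(s)=\sum_k\int(u_k-s)_+\,d\mu$. Jensen's inequality, applied to $Q_k$ and to $P$, gives

$$\Psi(s+1)\le\sum_k\int(Pu_k-s)_+\,d\mu\le\Psi(s)\qquad(s\ge0). \tag{3.2}$$

Warmness, applied to the terms with $k\le T/2$, gives $\Psi(T/64)\ge T^2/(128M)$.

Set $s_0=T/128$, and let $s_{j+1}$ be the least $s\ge s_j+8$ with $\Psi(s)\le\Psi(s_j)/4$. Write $\Psi_j=\Psi(s_j)$ and $\ell_j=s_{j+1}-s_j$. If $\ell_j>8$, then $\Psi_{j+1}=\Psi_j/4>0$, and hence $s_{j+1}<T$. Call $j$ *eligible* if $\ell_{j+1}\le2\ell_j$ and $\Psi_{j+1}\ge2^{-37}T^2/M$. There are finitely many eligible indices, and each has $s_{j+1}<T$.

**Lemma 3.1.** *The sum of $\ell_j$ over the eligible indices is at least $T/1024$.*

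*Proof.* Put $\Sigma_j=s_{j+1}-s_0$. Let $n_0$ be the first index with $\Sigma_{n_0}\ge T/256$, and let $n$ be the first index from $n_0$ onward with $\ell_{n+1}\le\Sigma_n/2$.

Whether $\ell_{n_0}=8$ or $\ell_{n_0}>8$, we have $\Psi_{n_0+1}\ge\Psi(T/64)/4$. For $n_0<j\le n$, we have $\ell_j>8$ and $\frac32\Sigma_{j-1}<\Sigma_j<T$. So $n-n_0\le14$, and $\Psi_{n+1}\ge4^{-15}\Psi(T/64)\ge2^{-37}T^2/M$.

The indices $j\le n$ with $\ell_{j+1}>2\ell_j$ have total length at most $(\Sigma_n+\ell_{n+1})/2\le3\Sigma_n/4$. All other indices $j\le n$ are eligible. □

### 3.2. Constructing a ladder

Each eligible index supplies one piece of the ladder.

**Lemma 3.2.** *If $j$ is eligible, there is a function $w_j$ with values in $[0,\ell_j/2]$ such that*

*(i) $\mu(w_j=\ell_j/2)\ge\Psi_{j+1}/(8T^2)$;*

*(ii) $\mu(w_j>0)\le\min\{1/4,\Psi(s_j-1)\}$;*

*(iii) $F(w_j,r)+\int_{\{w_j>r\}}P(s_j-a)_+\,d\mu\le512\,\mu(w_j>r)$ for all $r\ge0$.*

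*Proof.* For a level $s\ge s_j$ to be chosen, put

$$h_k=(u_k-s)_+,\qquad g_k=(Pu_k-s)_+,\qquad\kappa_k=P(s-u_k)_+.$$

Then $Ph_k=g_k+\kappa_k$ on $\{g_k>0\}$, and $\kappa_k\ge P(s_j-a)_+$. Our $w_j$ will be supported on a single set $\{g_k>0\}$. This set has measure at most $\Psi(s_j-1)$ by (3.2), and at most $s_0^{-1}\int u_k\,d\mu\le2^{11}\delta<1/4$ by Markov's inequality. So (ii) will hold.

Suppose first that $\ell_j=8$, and take $s=s_{j+1}-1$. By (3.2), $\sum_k\int g_k\,d\mu\ge\Psi_{j+1}$. On $\{\kappa_k>17\}$ we have $g_k\le(Ph_k-17)_+$. These sets therefore contribute at most $\Psi(s+17)\le\Psi_{j+2}\le\Psi_{j+1}/4$ to the sum. Since $g_k\le T$, some set $\{g_k>0,\ \kappa_k\le17\}$ has measure at least $3\Psi_{j+1}/(4T^2)$. Four times its indicator satisfies (i) and (iii).

Now suppose that $\ell=\ell_j>8$, and take $s=s_j$. Positivity of $P$ gives

$$2\|g_k\|^2+2\langle g_k,\kappa_k\rangle=2\langle g_k,Ph_k\rangle\le\langle g_k,Pg_k\rangle+\|h_k\|^2.$$

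Hence $E_k:=\mathcal E(g_k)+\langle g_k,\kappa_k\rangle\le\|h_k\|^2-\|g_k\|^2$. By (3.2),

$$\sum_kE_k\le2\int_s^\infty\{\Psi(x)-\Psi(x+1)\}\,dx\le2\Psi_j.$$

Put $V_k=\mu(g_k>\ell-1)$. Using (3.2) again,

$$(\ell_{j+1}+1)\sum_kV_k\ge\sum_k\int\big\{(Pu_k-s_{j+1}+1)_+-(Pu_k-s_{j+2})_+\big\}\,d\mu\ge\Psi_{j+1}-\Psi_{j+2}\ge\tfrac3{16}\Psi_j.$$

Since $\ell_{j+1}+1\le3\ell$, we get $\sum_kV_k\ge V:=\Psi_j/(16\ell)$. The indices with $E_k>128\ell V_k$ contribute at most $V/4$ to this sum, and those with $V_k<V/(2T)$ at most $V/2$. Fix an index $k$ of neither kind. Then $V_k\ge\Psi_{j+1}/(8T^2)$.

The nonnegative, right-continuous function $\Phi(x)=F(g_k,x)+\int_{\{g_k>x\}}\kappa_k\,d\mu$ has integral $E_k$ over $[0,\infty)$. So the set $\Gamma=\{x\in[0,\ell-1):\Phi(x)\le512V_k\}$ has length at least $\ell-1-\ell/4\ge\ell/2$. Define

$$\chi(x)=\min\{|\Gamma\cap[0,x]|,\ \ell/2\},\qquad w_j=\chi(g_k).$$

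Then $w_j=\ell/2$ on $\{g_k>\ell-1\}$, which proves (i). For $0\le r<\ell/2$, we have $\{w_j>r\}=\{g_k>x\}$, where $x=\max\{x':\chi(x')\le r\}$. This $x$ is a limit from the right of points of $\Gamma$, so $\Phi(x)\le512V_k\le512\,\mu(w_j>r)$. As $\chi$ is nondecreasing and 1-Lipschitz, $F(w_j,r)\le F(g_k,x)$. This proves (iii). □

*Proof of Theorem 3.1.* Let $N$ be the least integer with $4^{N-2}\ge24T^3$. By Lemma 3.1, the eligible indices in some residue class modulo $N$ have total length at least $T/(1024N)$. Say that two of them, $j<j'$, *clash* if $s_{j'}<s_{j+N}+\ell_j$.

Repeatedly select a remaining index $j$ of greatest length, and discard the remaining indices that clash with it. The discarded indices above $j$ start in an interval of length $\ell_j$, so their total length is at most $2\ell_j$. Among those below $j$, all but the smallest have $[s_i,s_{i+1}]\subset[s_j-\ell_j,s_j]$, so their total length is also at most $2\ell_j$. We end with indices $j_1<\dots<j_q$, no two of which clash, of total length at least $T/(5120N)$.

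Put $\theta_1=0$ and $\theta_{i+1}=\theta_i+\ell_{j_i}/2$. Define

$$\psi(x)=\tfrac12\sum_{i<q}\min\{(x-s_{j_i+N})_+,\ \ell_{j_i}\}.$$

Because there are no clashes, $\psi$ is nondecreasing and 1-Lipschitz, and equals $\theta_i$ on $[s_{j_i},s_{j_i+N}]$. We stack the pieces by setting

$$v=\max\Big\{\psi(a),\ \max_i\,(\theta_i+w_{j_i})1_{\{w_{j_i}>0\}}\Big\}.$$

Then $0\le v\le\theta_{q+1}\le T$.

Fix $r\in[\theta_i,\theta_{i+1})$ and write $j=j_i$. Let $D_i$ be the union of $\{a>s_{j+N}\}$ and the sets $\{w_{j_l}>0\}$ with $l>i$. Since $\mu(a>x)\le\Psi(x-1)$, parts (i) and (ii) of Lemma 3.2 give

$$\mu(D_i)\le3\Psi_{j+N-1}\le\frac{\Psi_{j+1}}{8T^3}\le\frac{\mu(w_j=\ell_j/2)}{T}. \tag{3.3}$$

So the event $\{Y\in D_i\}$ contributes at most $\mu(v>r)$ to $F(v,r)$.

If $Y\notin D_i$ and $v(Y)>r\ge v(Z)$, then $v(Y)=\theta_i+w_j(Y)$ and $w_j(Y)>r-\theta_i\ge w_j(Z)$. Moreover,

$$v(Z)\ge\theta_i+w_j(Z)-(s_j-a(Z))_+.$$

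This is clear when $w_j(Z)>0$, and otherwise follows from $v\ge\psi(a)$. Part (iii) of Lemma 3.2 now gives $F(v,r)\le513\,\mu(v>r)$.

Finally, $\{v>0\}\subset\{w_{j_1}>0\}\cup D_1$, which has measure at most $1/2$ by (ii) and (3.3). Hence $v/513$ is a ladder. By (i) and eligibility, $v=\theta_{q+1}\ge T/(10240N)$ on a set of measure at least $2^{-40}/M$. Since $N=O(\log T)$, we have $\tau(2^{40}M)\ge cT/\log T$, as required. □

### 3.3. An illustration

The next example shows that the logarithm in Theorem 3.1 cannot be removed. Let $\mathsf X=\{0,1,2,\dots\}$ and $\mathsf Y=\{0\}\cup\{b_i,c_i:i\ge1\}$. Give mass $2/5$ to $(0,0)$, and mass $(2/5)3^{-i}$ to each of $(i,b_i)$, $(i,c_i)$ and $(0,c_i)$ for $i\ge1$.

**Proposition 3.1.** *This DA algorithm is uniformly ergodic. As $M\to\infty$, the worst value of $t(Q,M)$ over reversible $Q$ has order $\log M/\log\log M$, while a single non-reversible $Q$ has $t(Q,M)\ge\log_3M-2$.*

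*Proof.* The DA chain moves from any state to $0$ with probability at least $1/4$, so it is uniformly ergodic.

Let $Q$ send $b_i$ and $c_i$ to $b_{i-1}$ for $i\ge2$. Let it send $0$, $b_1$ and $c_1$ to a draw from $\mu$ conditioned on $\{0,c_1,c_2,\dots\}$. Since $\mu(b_i)+\mu(c_i)=\mu(b_{i-1})$, this step preserves $\mu$. The sandwich chain moves deterministically from $i$ to $i-1$ when $i\ge2$, and $\pi(i)=(4/5)3^{-i}$. This gives the last assertion.

Now let $v$ be a ladder, and put $\phi(s)=\mu(v>s)$. The $b_i$ have total mass $1/5$, and every other $y$ has $\Pr(X=0\mid Y=y)\ge1/2$. As $\pi(0)=3/5$, it follows that $\Pr(v(Y)=0\mid X=0)\ge1/4$. Hence $P^2(y,\{v=0\})\ge1/16$ for all $y$. A two-step path from $\{v>s+32\}$ to $\{v=0\}$ either reaches $\{v\le s\}$ in its first step, or falls from $\{v>s\}$ to $\{v=0\}$ in its second. By (1.1), for $s>0$,

$$\frac{\phi(s+32)}{16}\le\frac{\phi(s+32)}{32}+\frac{\phi(s)}{s}.$$

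Therefore $\phi(32(k+1))\le1/k!$, and $\tau(M)=O(\log M/\log\log M)$. Theorem 3.1 and the non-reversible step give a matching lower bound on $\tau(M)$. The assertion about reversible steps now follows from Theorem 2.1. □

## 4. Characterizing the inheritance of uniform ergodicity

We say that the latent chain satisfies the *one-step Doeblin condition* if there is an $\varepsilon\in(0,1)$ such that

$$\mu(B)\le\varepsilon\quad\Longrightarrow\quad P(y,B)\le1-\varepsilon\ \text{ for }\mu\text{-almost every }y. \tag{4.1}$$

Uniform ergodicity requires this only of some power of $P$. The following result shows that, for sandwich algorithms, the first power is decisive. Recall that a Harris ergodic DA chain is geometrically ergodic exactly when $\|K\|<1$ (Roberts and Rosenthal, 1997).

**Theorem 4.1.** *(a) If $\|K\|<1$ and (4.1) holds, then $\tau(\infty)\le3/\{\varepsilon(1-\|K\|)\}$. In particular, $t^*(\infty)<\infty$, and every sandwich version of the DA algorithm is uniformly ergodic.*

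*(b) If (4.1) fails, then some collapsed sampler is not uniformly ergodic. If, in addition, $\mu$ has no atoms, then some two-point Haar PX-DA algorithm is not uniformly ergodic.*

*Proof.* (a) Put $\gamma=1-\|K\|$, and let $v$ be a ladder. Since $\mu(v>0)\le1/2$, we have $\operatorname{Var}_\mu v\ge\|v\|^2/2$. Thus

$$\tfrac\gamma2\|v\|^2\le\mathcal E(v)=\int_0^\infty F(v,s)\,ds\le\int v\,d\mu.$$

It follows that $\int v\,d\mu\le2/\gamma$, so $\mu(v>r)\le\varepsilon$ for $r=2/(\gamma\varepsilon)$. For $s>r$, (4.1) gives $F(v,s)\ge\varepsilon(s-r)\,\mu(v>s)$. By (1.1), $\mu(v>s)=0$ whenever $s>r+1/\varepsilon$. This bounds $\tau(\infty)$, and Theorem 3.1 gives the rest.

(b) Put $\varepsilon_1=1/8$. Given $\varepsilon_i$, choose a set $B_i$ with $\mu(B_i)\le\varepsilon_i$ and a set $S_i$ of positive measure on which $P(\cdot,B_i)>1-\varepsilon_i$. Then set $\varepsilon_{i+1}=2^{-i-4}\mu(S_i)$. Stationarity gives $\mu(S_i)\le2\varepsilon_i$, so $\varepsilon_{i+1}\le\varepsilon_i/16$. Hence the sets $B_j$ and $S_j$ with $j>i$ have total measure at most $4\varepsilon_{i+1}=2^{-i-2}\mu(S_i)$.

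Let $w(y)$ be the largest $i\ge1$ with $y\in S_i\cup B_{i+1}$, and put $w(y)=0$ if there is none. This is finite almost everywhere. The level set $A_i=\{w=i\}$ has positive measure, and $\mu(A_i\setminus S_i)\le2^{-i-1}\mu(A_i)$.

Collapsing onto $w$ moves a point of $A_i$ into $S_i$ with probability $\mu(A_i\cap S_i)/\mu(A_i)$. When $\mu$ has no atoms, a two-point Haar step does the same. To obtain it, apply the pairing principle to $A^+=A_i\cap S_i$ and $A^-=A_i\setminus S_i$, with $\rho=1/\mu(A^\pm)$ on $A^\pm$, for each $i$ such that $\mu(A^-)>0$.

For either step, $i\ge2$ and almost every $y\in A_i$,

$$(QP)(y,\{w\ge i-1\})\ge1-2^{-i-1}-\varepsilon_i\ge1-2^{-i}.$$

Start the chain from the law of $X$ given $Y\in S_i$. For fixed $t$, the probability that $w(Y_t)\ge i-t-1$ tends to one as $i\to\infty$, while the stationary probability of that event tends to zero. Hence $t(Q,\infty)=\infty$. □

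Both cases occur among standard samplers.

**Corollary 4.1.** *For binary logistic regression with a proper normal prior, every sandwich version of the Pólya-Gamma sampler of Polson et al. (2013) is uniformly ergodic.*

*Proof.* The sampler itself is uniformly ergodic (Choi and Hobert, 2013), so $\|K\|<1$. Given the latent vector, the coefficient $\beta$ is normal, with mean and covariance bounded uniformly in that vector. So $\beta$ lies in a fixed ball with probability at least $1/2$. For $\beta$ in this ball, the latent vector has a uniformly bounded density with respect to the product of $\mathrm{PG}(1,0)$ laws, which is absolutely continuous with respect to $\mu$. Thus, if $\mu(B)$ is small enough, $\Pr(Y\in B\mid\beta)\le1/2$ throughout the ball, and $P(y,B)\le3/4$ for all $y$. This verifies (4.1). □

The random-scan Gibbs sampler is the DA algorithm with $Y=(J,X_{-J})$, where $J$ is a uniformly chosen coordinate.

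**Corollary 4.2.** *Let $\pi$ have a density on $\mathbb R^d$, $d\ge3$. Then some two-point Haar PX-DA version of its random-scan Gibbs sampler is not uniformly ergodic.*

*Proof.* The law $\mu$ has no atoms. Given $\varepsilon>0$, choose a box $I_1\times\dots\times I_d$ of positive probability with $\Pr(X_k\in I_k)\le\varepsilon/d$ for each coordinate $k$. Let $S$ be the set of latent states whose recorded coordinates all lie in their intervals, and let $B$ be the set where at least one does. Then $\mu(S)>0$ and $\mu(B)\le\varepsilon$. A step of the latent chain keeps at least $d-2\ge1$ recorded coordinates, so $P(\cdot,B)=1$ almost everywhere on $S$. Hence (4.1) fails, and Theorem 4.1(b) applies. □

Corollary 4.2 covers even the uniform distribution on a cube, for which the Gibbs sampler produces an exact draw as soon as every coordinate has been visited.
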